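# The Price of Weight Decay in Non-contrastive Self-supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Chen, Du and Tian (2021) showed that weight decay separates invariant features from nuisance features in a linear model of non-contrastive self-supervised learning. Their algorithm DirectCopy reaches accuracy $\hat\epsilon$ from $\mathrm{poly}(d,1/\hat\epsilon)$ unlabeled samples. We determine how far this guarantee can be improved. When the invariant subspace has dimension $r\ll d$, the sample complexity is $\Theta(d/\hat\epsilon^2)$, and we compute the leading constant of the weight left on nuisance features. No bounded linear predictor, however it is chosen, improves the order. No fixed point of linear BYOL or SimSiam improves the constant, and neither does any sequence of symmetric predictors with a stop-gradient target. The obstruction is weight decay itself. Without it, the predictor regularization of DirectCopy recovers the invariant subspace *exactly* from $O(d)$ samples. With a symmetrized loss, exact recovery extends down to $d-r$ samples, below which it is impossible for any algorithm.

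## 1 Introduction

Non-contrastive self-supervised learning (**nc-SSL**) trains an encoder so that one augmented view of an input predicts another. BYOL (Grill et al., 2020) and SimSiam (Chen & He, 2021) train the predictor by gradient steps. DirectPred (Tian et al., 2021) and DirectCopy (Wang et al., 2021) compute it from the correlation matrix of the representations.

Wang et al. (2021) explained what a linear network learns in this way. Weight decay acts as a threshold that removes the features which augmentation perturbs. They also proved that polynomially many unlabeled samples suffice, without specifying the polynomial or giving a lower bound. This leaves two questions: (1) how many samples does this mechanism need, and (2) could a better predictor, or a different mechanism, need fewer?

**Main Contributions.** We answer both questions in their model. Let $r$ be the number of invariant features, $d$ the input dimension, $n$ the sample size, $\sigma^2$ the augmentation variance and $\eta$ the weight decay. The *leakage* of an encoder is its weight on nuisance features divided by its weight on invariant features.

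First, for $r\ll d\ll n$, the leakage of DirectCopy settles at $(1+o(1))\ell_*$, where

$$\ell_*=\frac{1-\sqrt{1-4\eta}}{1+\sqrt{1-4\eta}}\cdot\frac{\sqrt{1+\sigma^2}}{\sigma^2}\cdot\sqrt{\frac dn}.$$

Early stopping does not help (Theorems 2 and 3).

Second, we prove lower bounds against predictors that may depend arbitrarily on the data, the history, and even the true subspace. Every bounded predictor leaks $\Omega(\sqrt{d/n})$ (Theorem 4). Every fixed point leaks at least $(1-o(1))\ell_*$. A symmetric predictor that holds the leakage below this level makes the encoder collapse exponentially fast (Theorem 5). An explicit rotating predictor shows that neither boundedness nor symmetry can be dropped from these statements (Proposition 6).

Third, the barrier disappears when predictor regularization replaces weight decay. DirectCopy then reaches zero leakage from $O(d)$ samples (Corollary 7). For the symmetrized loss we find the sharp threshold in $d/n$, and show that it can be pushed to the information-theoretic limit (Theorem 8).

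**Organization.** Section 2 reviews related work and Section 3 defines the algorithms. Section 4 treats weight decay and Section 5 treats predictor regularization. Section 6 concludes. All proofs are in the appendices.

## 2 Related Works

**Dynamics of non-contrastive methods:** Tian et al. (2021) introduced the linear analysis of BYOL and SimSiam. Halvagal et al. (2023) showed how a directly set predictor regularizes the variance of the representation. Ponce et al. (2026) studied the equilibria for general covariances and showed that the updates are in general not a gradient. Costa et al. (2026) gave a per-mode criterion for escaping collapse with a given predictor. These works do not bound the error caused by a finite sample.

**Statistical rates:** Cabannes et al. (2023) and Zhai et al. (2024) gave generalization bounds for spectral pretraining. Tinati & Tu (2026) obtained exact fixed-dimension asymptotics for minimizers of a pretraining loss. Our lower bounds concern trajectories that need not minimize a loss or converge.

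**Canonical correlations:** Several self-supervised objectives recover canonical correlation subspaces (Balestriero & LeCun, 2022; Chapman et al., 2024). Liu et al. (2022) related predictor-based updates to decorrelation objectives. Closest to Section 5 is the work of Arbel et al. (2026). They analyze population dynamics regularized in function space and design an objective whose stable equilibria soft-threshold the canonical correlations. We find a soft threshold in DirectCopy itself, prove that every invertible initialization reaches it, and determine the sample size for exact recovery.

**Comparison with Wang et al. (2021):** To our knowledge, their Theorem 2 remains the best finite-sample guarantee for DirectCopy. It gives accuracy $\hat\epsilon$ at one time step, from $\mathrm{poly}(d,1/\hat\epsilon)$ samples. Its proof couples the empirical and population iterates and loses a constant factor per step. We reuse their population analysis, and use their coupling for a constant number of steps only. They treat predictor regularization as a way to enlarge a basin of attraction under weight decay, whereas we use it to select features. Our sharp lower bound uses a quadratic storage function, an idea from the theory of dissipative systems (Willems, 1972).

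## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_S$ for the orthogonal projection onto a subspace $S$. For a symmetric matrix $H$, the matrix $H_+$ is obtained by setting its negative eigenvalues to zero.

Positive constants $K,c$ and the constants in $O(\cdot)$ may change between lines. They may depend on $\sigma$ and on the hyperparameters $\eta,\epsilon,\delta,\gamma$ below. They never depend on dimensions, sample size or time. Matrix error terms are in spectral norm unless stated otherwise.

### 3.2 Runs and DirectCopy

The online and target networks are $W,\bar W\in\mathbb R^{h\times d}$, and the predictor is $P\in\mathbb R^{h\times h}$. Given inputs $x^{(i)}$ with views $x_1^{(i)},x_2^{(i)}$, the empirical loss is

$$\frac1{2n}\sum_{i=1}^n\big\|PWx_1^{(i)}-\mathrm{StopGrad}(\bar Wx_2^{(i)})\big\|^2 .$$

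Let $A$, $C$ and $\Sigma$ be the sample averages of $x_1x_1^\top$, $x_2x_1^\top$ and $xx^\top$. Gradient descent with step size $\gamma$ and weight decay $\eta$ is

$$W_{t+1}=W_t-\gamma\big[P_t^\top(P_tW_tA-\bar W_tC)+\eta W_t\big].\tag{1}$$

A *run* is any sequence satisfying (1), with no restriction on how $P_t$ is chosen. By *DirectCopy* we mean the unnormalized version analyzed by Wang et al. (2021):

$$h=d,\qquad W_0=\delta I,\qquad \bar W_t=W_t,\qquad P_t=W_t\Sigma W_t^\top+\epsilon I .$$

Here $\delta>0$, and $\epsilon\ge0$ is the predictor regularization.

## 4 Theoretical Analysis of Weight Decay

### 4.1 Setup

We keep the data model of Wang et al. (2021).

**Assumption 1 (Data distribution).** The space $\mathbb R^d$ is the orthogonal sum of an invariant subspace $S$ of dimension $1\le r<d$ and a nuisance subspace $B$. The $n$ samples are independent. In each, $x\sim\mathcal N(0,I_d)$, and $x_1,x_2$ are drawn independently from $\mathcal N(x,\sigma^2\Pi_B)$, with $\sigma>0$.

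We use coordinates adapted to $S\oplus B$. Write $W=(X,Y)$, where $X$ acts on $S$ and $Y$ acts on $B$. The leakage is

$$\ell(W)=\|Y\|_F/\|X\|_F,$$

with $\ell(W)=\infty$ if $X=0$. It is unchanged by rescaling or rotating the representation. For $0\le\eta<1/4$, put

$$a=1+\sigma^2,\quad \Delta=\sqrt{1-4\eta},\quad p=\frac{1+\Delta}2,\quad q=\frac{1-\Delta}2,\quad \tau=\frac q{p\sigma^2},$$

$$\xi=\sqrt{d/n},\qquad \zeta=\sqrt{r/d}+\sqrt{d/n}.$$

Then $p+q=1$, $pq=\eta$ and $\ell_*=\tau\sqrt a\,\xi$. Both views agree with $x$ on $S$, so

$$A_{SS}=C_{SS}=\Sigma_{SS},\qquad A_{SB}=C_{SB}=:G.\tag{2}$$

The matrix $G$ records the accidental correlation between invariant and nuisance features in the sample.

**Lemma 1.** *Suppose $n\ge d/4$. On an event $\mathcal E$ of probability at least $0.99$,*

$$\|A-I-\sigma^2\Pi_B\|,\ \|C-I\|,\ \|\Sigma-I\|=O(\xi),\qquad \|A_{SS}-I\|=O(\sqrt{r/d}),$$

*and $\|G^\top u\|=(1+O(\sqrt{r/d}))\sqrt a\,\xi$ for every unit vector $u\in\mathbb R^r$. The constants depend only on $\sigma$.*

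### 4.2 Sample Complexity of DirectCopy

The first result describes DirectCopy at all times.

**Theorem 2.** *Suppose $0\le\eta<1/4$, $0\le\epsilon<p$ and $\delta^2+\epsilon>q$. Suppose also that $\eta>1/(4a)$ or $\epsilon>1/a$. Run DirectCopy with a sufficiently small constant step size. If $n\ge Kd$, then on $\mathcal E$, for all $t\ge0$,*

$$\|X_t^\top X_t-(p-\epsilon)A_{SS}^{-1}\|\le K(\eta\xi+e^{-ct}),\qquad \|Y_t-\tau X_tG\|\le K(\eta\xi^2+e^{-ct}),$$

$$\ell(W_t)=(1+O(\zeta))\,\ell_*+O(\sqrt d\,e^{-ct}).$$

The factors $\eta$ record which terms are absent without weight decay.

The mechanism is visible at $Y=0$. There the gradient pushes $X$ by $(P-P^2)XA_{SS}$ and pushes $Y$ by $(P-P^2)XG$. The first push must cancel the decay $\eta X$, so the second is about $\eta XG$. Augmentation pulls $Y$ back at rate $\sigma^2p^2$, and the two effects balance at $Y=\tau XG$. The proof is in Appendix A.1.

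The next result uses the error measure of Wang et al. (2021).

**Theorem 3.** *In the setting of Theorem 2, take $\epsilon=0$. On $\mathcal E$, some $t=O(\log(1/\xi))$ satisfies $\|W_t-\sqrt p\,\Pi_S\|\le K\xi$, while every $t\ge0$ satisfies*

$$\|W_t-\sqrt p\,\Pi_S\|\ \ge\ \|Y_t\|\ \ge\ (1-K\zeta^c)\sqrt p\,\ell_* .$$

So $O(d/\hat\epsilon^2)$ samples suffice in their theorem. For small $\zeta$, no stopping rule improves this rate. The proof is in Appendix A.2.

**Effect on downstream tasks:** The downstream task of Wang et al. (2021) is to estimate a unit vector $w^*\in S$ by $W^\top v$, where $v$ is a linear probe. Take $\epsilon=0$, $t\ge K\log(1/\xi)$ and $\|v\|\le2/\sqrt p$. By Theorem 2,

$$\|Y_t^\top v\|=(1+O(\zeta))\,\ell_*\|X_t^\top v\|+O(\xi^2).$$

The squared error is $\|X_t^\top v-w^*\|^2+\|Y_t^\top v\|^2$. Hence the best such probe has error $(1+O(\zeta))\ell_*$, however many labels are available.

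### 4.3 Lower Bounds for General Predictors

We now ask whether another predictor can do better. The first bound holds at every sample size and allows a moving-average target.

**Theorem 4.** *There is $c>0$, depending only on $\sigma$, such that the following holds with probability at least $0.99$ whenever $r\le cd$. Let $0<\eta\le1$, $0<\gamma\eta\le1$ and $L\ge1$. Consider any run, of any width and initialization, with $\|P_t\|\le L$ and $\bar W_{t+1}=\beta\bar W_t+(1-\beta)W_{t+1}$ for some $\beta\in[0,1)$. Then*

$$\limsup_{t\to\infty}\|Y_t\|\ \ge\ \frac{c\,\eta}{L^2}\,\min\{1,\sqrt{d/n}\}\ \limsup_{t\to\infty}\|X_t\| .$$

*The same holds in Frobenius norm.*

Thus, for fixed $\eta$ and $L$, a bounded run that does not collapse needs $n=\Omega(d/\hat\epsilon^2)$ to keep its leakage below a small $\hat\epsilon$. Our main lower bound identifies the constant, throughout the interval of $\eta$ in which weight decay selects $S$.

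**Theorem 5.** *Suppose $1/(4a)<\eta<1/4$. There are $K,c>0$, depending only on $\sigma$ and $\eta$, such that if $\zeta\le c$, the following hold on $\mathcal E$ for every width $h$.*

*(a) **Fixed points.** If $W\ne0$ and $P^\top(PWA-WC)+\eta W=0$ for some matrix $P$, then $\ell(W)\ge(1-K\zeta)\ell_*$.*

*(b) **Trajectories.** Consider any run with $\bar W_t=W_t$, $P_t=P_t^\top$ and $\gamma(1+\|P_t\|^2)\le c$. Let $K\zeta\le s\le1$. If $\ell(W_t)\le(1-s)\ell_*$ for all $t_0\le t\le t_1$, then*

$$\|W_{t_1}\|_F\le Ke^{-c\gamma s(t_1-t_0)}\|W_{t_0}\|_F .$$

*In particular, either $W_t\to0$ or $\limsup_t\ell(W_t)\ge(1-K\zeta)\ell_*$.*

Part (a) covers every nonzero limit of linear BYOL and SimSiam, for any predictor optimizer and moving-average rate. Part (b) does not assume convergence. It covers DirectPred and the whole DirectSet($\alpha$) family of Wang et al. (2021), with any normalization, regularization or averaging of the correlation matrix. By Theorem 2, none of these improves on DirectCopy to leading order.

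For the proof, we combine four inner products between the weights and their update. The combination equals a multiple of $\tau^2\|XG\|_F^2-\|Y\|_F^2$ plus a positive definite form, up to a small error. Only the form and the error involve the predictor. See Appendices B.1 and B.2.

**Other ways of using the sample:** Theorems 2, 3 and 5 use only (2) and Lemma 1. They therefore also hold for the loss symmetrized over the two views, with the factor $\sqrt a$ in $\ell_*$ replaced by $\sqrt{1+\sigma^2/2}$. They hold with unlimited augmentations per input as well. In that case $A=\Sigma+\sigma^2\Pi_B$, $C=\Sigma$, and the factor is $1$.

### 4.4 The Hypotheses Are Needed

A large non-symmetric predictor can trade leakage for perpetual rotation of the representation.

**Proposition 6.** *Let $\sigma^2=3$, $\eta=3/16$, $r=1$, $h=2$ and $L\ge1$. Suppose $\gamma$ is small enough in terms of $L$, and $\zeta$ is small enough in terms of $L$ and $\gamma$. On $\mathcal E$ there is a run with $\bar W_t=W_t$, $\|P_t\|\le L+1$ and $1/2\le\|X_t\|\le2$ such that*

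$$\limsup_{t\to\infty}\ell(W_t)\le 2\ell_*/L .$$

So Theorem 5(b) fails without symmetry, and Theorem 4 must depend on $L$. The construction (Appendix B.3) uses knowledge of $S$ and is not proposed as an algorithm.

## 5 Exact Recovery by Predictor Regularization

Theorem 4 rules out vanishing leakage at every positive weight decay. At $\eta=0$ we have $p=1$ and $\tau=0$, so Theorem 2 gives the following.

**Corollary 7.** *Run DirectCopy with $\eta=0$, $1/a<\epsilon<1$, any $\delta>0$ and a sufficiently small constant step size. If $n\ge Kd$, then on $\mathcal E$,*

$$\|Y_t\|\le Ke^{-ct},\qquad X_t^\top X_t\to(1-\epsilon)A_{SS}^{-1}.$$

All invariant features are kept and all nuisance features are removed. The sample size no longer depends on the accuracy.

To find the exact sample size, we symmetrize the loss and compute the predictor from the views. Let $A_s$ be the sample average of $(x_1x_1^\top+x_2x_2^\top)/2$, and let $C_s=(C+C^\top)/2$. With infinitesimal steps, training becomes

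$$\dot W=-P(PWA_s-WC_s),\qquad P=WA_sW^\top+\epsilon I.\tag{3}$$

**Theorem 8.** *Let $0<\epsilon<1$, and let $W(0)\in\mathbb R^{d\times d}$ be any invertible matrix.*

*(a) If $A_s\succ0$, the flow (3) converges to a matrix $W_\infty$ with*

$$A_s^{1/2}W_\infty^\top W_\infty A_s^{1/2}=\big(A_s^{-1/2}C_sA_s^{-1/2}-\epsilon I\big)_+ .$$

*(b) Suppose $n\ge\max\{r,d-r\}$. Almost surely $A_s\succ0$, and the $(r+1)$-st largest eigenvalue $\hat\rho$ of $A_s^{-1}C_s$ is less than $1$. The row space of $W_\infty$ equals $S$ if and only if $\epsilon\ge\hat\rho$.*

*(c) Fix $\epsilon>1/a$, and let $d/n\to y\in(0,1)$ with $r/d\to0$. The probability that the row space equals $S$ tends to $1$ if $y<y_*$ and to $0$ if $y>y_*$, where*

$$y_*=1-\frac{\sqrt{(1-\epsilon^2)(a^2-1)}}{a-\epsilon}.$$

*(d) If $n<d-r$ and $S$ is uniformly random, any estimator based on the $n$ pairs of views equals $S$ with probability zero.*

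As $\epsilon$ increases from $1/a$ to $1$, the threshold $y_*$ increases from $0$ to $1$. For $r\le d/2$, parts (b) and (d) match exactly. With $\epsilon$ close enough to $1$ (depending on the sample), the flow recovers $S$ at every sample size at which any algorithm can. The proof is in Appendix C.

## 6 Conclusion

When weight decay selects the features, the gradient must keep replenishing the invariant ones, and it carries sampling noise into the nuisance subspace. We computed this cost and showed that DirectCopy minimizes it to leading order over two broad classes of predictors. Predictor regularization selects the same features without this cost.

Our results concern linear networks and the unnormalized loss, and exact recovery relies on $S$ being exactly invariant. We have not determined the best constant for non-convergent runs with a moving-average target, or the best power of $L$ in Theorem 4.

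## A Proofs for DirectCopy

A superscript $+$ denotes the next iterate.

### A.1 Proof of Theorem 2

Let $\lambda=\sqrt{p-\epsilon}$ and $g(u)=u-au^2-\eta$. Either of the conditions $\eta>1/(4a)$ and $\epsilon>1/a$ gives a constant $\mu>0$ with $g\le-\mu$ on $[\epsilon,\infty)$. Define

$$E=X^\top X-\lambda^2A_{SS}^{-1},\qquad z=\|E\|+\|Y\|.$$

**The first steps.** Replace $A,C,\Sigma$ by their expectations. As in Wang et al. (2021), the iterates are then $W_t^0=\lambda_{S,t}\Pi_S+\lambda_{B,t}\Pi_B$, where

$$\lambda_B^+=\lambda_B\big(1+\gamma g(\lambda_B^2+\epsilon)\big),$$

$$\lambda_S^+-\lambda=(\lambda_S-\lambda)\big(1-\gamma\lambda_S(\lambda_S+\lambda)(\lambda_S^2+\epsilon-q)\big).$$

The product $\lambda_S(\lambda_S+\lambda)(\lambda_S^2+\epsilon-q)$ lies between positive constants when $\lambda_S$ is between $\delta$ and $\lambda$. So for small $\gamma$, $\lambda_{S,t}$ stays in that interval, and

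$$\|W_t^0-\lambda\Pi_S\|=O(e^{-ct}),\qquad \lambda_{B,t}\ge\delta2^{-t}.\tag{4}$$

The update is a fixed matrix polynomial in $W,W^\top,A,C,\Sigma$. On bounded sets, its first two derivatives are bounded in spectral norm independently of the dimension. Hence $\|W_t-W_t^0\|=O(\xi)$ for any constant number of steps. For any constant $z_0>0$, there is therefore a constant $T$ such that $z_T\le z_0$ once $\xi$ is small enough.

**Local contraction.** Suppose $z\le1$. By (2), $P=XA_{SS}X^\top+\epsilon I+O(\xi z+z^2)$, so

$$(P-pI)X=XE+O(\xi z+z^2).\tag{5}$$

Since $P-P^2=\eta I-\Delta(P-pI)-(P-pI)^2$, this gives

$$(P-P^2)X=\eta X-\Delta XE+O(\xi z+z^2).$$

The two blocks of (1) are therefore

$$\begin{aligned}X^+&=X+\gamma\big[(P-P^2)XA_{SS}-\eta X-P^2YA_{BS}+PYC_{BS}\big]\\&=X-\gamma\Delta XE+\gamma\eta X(A_{SS}-I)+O(\xi z+z^2),\\ Y^+&=\mathcal T(Y)+\gamma(P-P^2)XG,\end{aligned}\tag{6}$$

where, for the current $P$, $\mathcal T$ is the linear map

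$$\mathcal T(Z)=(I+\gamma g(P))Z-\gamma P^2Z(A_{BB}-aI)+\gamma PZ(C_{BB}-I).$$

We have $\epsilon I\preceq P\preceq KI$. So for small $\gamma$ and $\xi$, the map $\mathcal T$ contracts both the spectral and the Frobenius norm by a factor $1-\gamma\mu/2$.

Using $X^\top X=\lambda^2I+O(\xi+z)$, the formula for $X^+$ gives

$$E^+=(1-2\gamma\Delta\lambda^2)E+O(\eta\xi+\xi z+z^2).$$

Consequently $z^+\le(1-c)z+K(\eta\xi+\xi z+z^2)$, with constants independent of $z_0$. Choose $z_0$ small, then $T$, and then $\xi$ small. By induction, $z_t\le z_0$ for all $t\ge T$, and

$$z_t=O(\eta\xi+e^{-ct}).$$

**The leading term.** Let $Z=Y-\tau XG$. By (6), $Z^+=\mathcal T(Z)+R$, where

$$R=\tau\mathcal T(XG)+\gamma(P-P^2)XG-\tau X^+G .$$

By (5), $g(P)X=g(p)X+O(z)$, and $g(p)=-\sigma^2p^2$. Since $\tau\sigma^2p^2=\eta$,

$$R=\gamma(\eta-\tau\sigma^2p^2)XG+O(\xi z+\eta\xi^2)=O(\xi z+\eta\xi^2).$$

The rows of $R$ are spanned by those of $G$, $GA_{BB}$ and $GC_{BB}$, so $\operatorname{rank}R\le3r$. The contraction now gives

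$$\|Z_t\|=O(\eta\xi^2+e^{-ct}),\qquad \|Z_t\|_F=O(\sqrt r\,\eta\xi^2+\sqrt d\,e^{-ct}).$$

Enlarging the constants covers $t<T$. Finally, $\|X_t\|_F\ge c\sqrt r$ for all $t$, and Lemma 1 gives $\tau\|X_tG\|_F=(1+O(\zeta))\ell_*\|X_t\|_F$. The formula for $\ell(W_t)$ follows. ∎

### A.2 Proof of Theorem 3

Now $\lambda=\sqrt p$. Put $D_t=W_t-W_t^0$ and $u_t=\|D_t\|+\xi$. Expand the update to first order in the weights and the data, around $W_t^0$ and the population covariances. By (4), the derivative there is within $O(e^{-ct})$ of the derivative at $\lambda\Pi_S$, which can be read from (6). While $u_t\le1$, we obtain, up to errors $O((e^{-ct}+u_t)u_t)$,

$$\begin{aligned}D_{SS}^+&=D_{SS}-\gamma\Delta p\,(D_{SS}+D_{SS}^\top)+\gamma\lambda(\eta-\Delta p)(A_{SS}-I),&D_{BS}^+&=D_{BS},\\ D_{SB}^+&=(1-\gamma\sigma^2p^2)D_{SB}+\gamma\eta\lambda G,&D_{BB}^+&=(1-\gamma\eta)D_{BB}.\end{aligned}$$

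Split $D_{SS}$ into its symmetric and antisymmetric parts. Each of the resulting five components is multiplied by a scalar in $[0,1]$. The two components with a forcing term have a scalar less than $1$. Since $D_0=0$, as long as $u_j\le\sqrt\xi$ for all $j<t$ we have

$$u_t\le K\xi+K\sum_{j<t}(e^{-cj}+\sqrt\xi)\,u_j .$$

The discrete Grönwall inequality gives $u_t=O(\xi)$ for $t\le\xi^{-1/2}$, which closes the induction for small $\xi$. Together with (4), this proves the upper bound.

On the same time interval, the recursion for $D_{SB}$ gives

$$D_{SB,t}=\lambda\tau G+O(\xi e^{-ct}+\xi^2).$$

For the lower bound, consider three ranges of $t$.

- If $t\le\frac12\log_2(1/\xi)$, then (4) gives $\|Y_t\|\ge\delta\sqrt\xi-O(\xi)\ge\lambda\ell_*$.
- If $\frac12\log_2(1/\xi)<t\le\xi^{-1/2}$, then $\|Y_t\|\ge\|D_{SB,t}\|\ge\lambda\tau\|G\|-O(\xi^{1+c})$.
- If $t>\xi^{-1/2}$, then Theorem 2 gives $\|Y_t\|\ge\lambda\tau\|G\|-O(\xi^2)$.

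By Lemma 1, $\tau\|G\|=(1+O(\zeta))\ell_*$. Also, $Y_t$ is a block of columns of $W_t-\lambda\Pi_S$. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 4

Let $|\cdot|$ be either norm. Since $1\le r\le cd$, we may assume that $d$ is large.

**Case $n\ge d/4$.** Work on $\mathcal E$, and put

$$J=A_{SS}^{-1}G,\qquad V=\begin{pmatrix}-J\\ I\end{pmatrix}.$$

By (2), the $S$-blocks of $AV$ and $CV$ are exactly zero. Their $B$-blocks $A'$ and $C'$ have norm $O(1)$. Multiplying (1) by $V$ gives

$$W_{t+1}V=(1-\gamma\eta)W_tV-\gamma P_t^\top(P_tY_tA'-\bar Y_tC').$$

The moving average satisfies $\limsup|\bar Y_t|\le\limsup|Y_t|$. Summing the geometric series yields

$$\limsup|Y_t-X_tJ|\le\frac{KL^2}\eta\limsup|Y_t| .$$

Lemma 1 gives $|X_tJ|\ge c\xi|X_t|$, and the triangle inequality finishes this case.

**Case $n<d/4$.** The rows of $A$ and $C$ lie in the span of the vectors $x_1^{(i)}$. Hence so do the rows of $W_t-(1-\gamma\eta)^tW_0$.

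Stack these vectors as rows of an $n\times d$ matrix. By Lemma 9, with probability at least $0.99$, its $B$-block has least singular value at least $\sqrt{d-r}-\sqrt n-4\ge\sqrt d/4$, and its $S$-block has norm at most $\sqrt n+\sqrt r+4\le\sqrt d$. Every $u$ in the span then satisfies $\|\Pi_Bu\|\ge\|\Pi_Su\|/4$. Therefore $|Y_t|\ge|X_t|/4-o(1)$. ∎

### B.2 Proof of Theorem 5

In this proof, $|\cdot|$, $\langle\cdot,\cdot\rangle$ and all error terms refer to the Frobenius norm. No constant depends on $P$.

**Change of variables.** For $W=(X,Y)$ define

$$T(W)=(w,v)=(XG,\ Y-\tau XG).$$

This linear map commutes with left multiplication. By Lemma 1,

$$\tau|w|=(1+O(\zeta))\,\ell_*|X|.\tag{7}$$

In particular $|X(A_{SS}-I)G|=O(\xi|w|)$. Using (2), Lemma 1 and $1+\sigma^2\tau=1/p$, we get

$$T(WA)=(w,\ w/p+av),\qquad T(WC)=(w,\ w+v),$$

both up to $O(\xi(|w|+|v|))$.

Given any $P$, put

$$\pi=Pw-pw,\qquad\phi=Pv,\qquad\psi=2a\phi-v,\qquad N=|w|+|v|+|\pi|+|\phi| .$$

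Apply the first formula to $PW$ and the second to $W$. Then $T(PWA-WC)=(R_1,R_2)$, where

$$R_1=\pi-qw+O(\xi N),\qquad R_2=\pi/p+a\phi-v+O(\xi N).$$

The image under $T$ of $P^\top(PWA-WC)+\eta W$ is

$$(g_1,g_2)=(P^\top R_1+\eta w,\ P^\top R_2+\eta v).$$

**Four inner products.** Let $\kappa=\eta-1/(4a)>0$ and $\chi=\langle w,\phi-pv\rangle$. Move $P^\top$ across each inner product and use $\eta=pq$. Up to errors $O(\xi N^2)$,

$$\begin{aligned}\langle w,g_1\rangle&=\Delta\langle w,\pi\rangle+|\pi|^2,\\ \langle w,g_2\rangle&=\langle w,\pi\rangle+ap\chi+\sigma^2p^2\langle w,v\rangle+\langle\pi,\pi/p+a\phi-v\rangle,\\ \langle v,g_1\rangle&=\langle\pi,\phi\rangle-q\chi,\\ \langle v,g_2\rangle&=\langle\pi,\phi\rangle/p+|\psi|^2/(4a)+\kappa|v|^2 .\end{aligned}$$

For multipliers $\omega,\nu$, define

$$\Psi=\tfrac1\Delta\langle w,g_1\rangle-\langle w,g_2\rangle-\omega\langle v,g_1\rangle+\nu\langle v,g_2\rangle .$$

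Put $\Lambda=\sigma^2p^2/(2\tau)=\sigma^4p^3/(2q)$. Since $|Y|^2=\tau^2|w|^2+2\tau\langle w,v\rangle+|v|^2$ and $1/\Delta-1/p=q/(p\Delta)$,

$$\Psi=\Lambda(\tau^2|w|^2-|Y|^2)+Q+O(\xi N^2),$$

where

$$Q=(\omega q-ap)\chi+\frac q{p\Delta}|\pi|^2-\Big\langle\pi,\Big(a+\omega-\frac\nu p\Big)\phi-v\Big\rangle+\frac\nu{4a}|\psi|^2+(\nu\kappa+\Lambda)|v|^2 .$$

In each part we choose $\omega$ and $\nu$ so that $Q$ is a positive definite form in $(\pi,\phi,v)$. It suffices to check this for three scalar variables, because the form acts entrywise. For small $\xi$ we then have

$$\Psi\ge\Lambda(\tau^2|w|^2-|Y|^2)+c(|\pi|^2+|\phi|^2+|v|^2)-K\xi|w|^2.\tag{8}$$

**Part (a).** Take $\omega=ap/q$, which removes $\chi$. At $\nu_0=ap\Delta/q$ we have $a+\omega-\nu_0/p=2a$, and so

$$Q=\frac q{p\Delta}\Big|\pi-\frac{p\Delta}{2q}\psi\Big|^2+(\nu_0\kappa+\Lambda)|v|^2 .$$

In scalar variables, this form is nonnegative and vanishes only on the line $v=0$, $\pi=\nu_0\phi$. The form is affine in $\nu$, with slope

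$$\pi\phi/p+\psi^2/(4a)+\kappa v^2 .$$

The slope is positive at every nonzero point of that line. By compactness of the unit sphere, $Q$ is positive definite for some $\nu$ slightly above $\nu_0$.

At a fixed point $g_1=g_2=0$, so $\Psi=0$. Then (8) gives $|Y|^2\ge(\tau^2-K\xi)|w|^2$, and (7) proves part (a).

**Part (b): the multipliers.** Symmetry of $P$ gives $\chi=\langle w,(P-pI)v\rangle=\langle\pi,v\rangle$. Take $\omega=1$, and put $b=ap-q-1=\sigma^2p-2q$. Then

$$Q=\frac q{p\Delta}|\pi|^2-\Big\langle\pi,\Big(1+a-\frac\nu p\Big)\phi+bv\Big\rangle+\frac\nu{4a}|\psi|^2+(\nu\kappa+\Lambda)|v|^2 .$$

If $b\ge0$, take $\nu=p(1+a)$. The only cross term is $-b\langle\pi,v\rangle$, and

$$b^2\le\sigma^4p^2<\frac{2\sigma^4p^2}\Delta=4\cdot\frac q{p\Delta}\cdot\Lambda .$$

If $b<0$, take $\nu=p(1+a+2ab)$. The only cross term is $b\langle\pi,\psi\rangle$. We have $\nu-2ap\Delta=p\sigma^2(2ap-1)>0$, and hence

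$$b^2<4q^2<2q<4\cdot\frac q{p\Delta}\cdot\frac\nu{4a}.$$

In both cases $Q$ is positive definite in $(\pi,\psi,v)$, and hence in $(\pi,\phi,v)$. So (8) holds. In both cases also $\nu>\Delta$.

**Part (b): the storage function.** Define

$$\Phi(w,v)=\frac1{2\Delta}|w|^2-\langle w,v\rangle+\frac\nu2|v|^2 .$$

It is positive definite because $\nu>\Delta$. One step of (1) gives exactly

$$\Phi^+=\Phi-\gamma\Psi+\gamma^2\Phi(g_1,g_2).$$

By symmetry, $g_1=(P-qI)\pi+O(\xi\|P\|N)$. Together with the formula for $R_2$, this gives

$$|g_1|+|g_2|\le K(1+\|P\|)(|\pi|+|\phi|+|v|+\xi|w|).$$

If $\gamma(1+\|P\|^2)$ is small enough, (8) absorbs the term of order $\gamma^2$. We are left with

$$\Phi^+\le\Phi-\gamma\Lambda(\tau^2|w|^2-|Y|^2)+K\gamma\xi|w|^2 .$$

Now suppose $\ell(W)\le(1-s)\ell_*$, with $s\ge K\zeta$ for a large enough $K$. By (7), $|Y|\le(1-s/2)\tau|w|$, and so $|v|\le2\tau|w|$. Thus $\Phi$, $|w|^2$ and $\xi^2|W|^2$ agree up to constant factors, and

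$$\Phi^+\le(1-c\gamma s)\Phi .$$

Iterating from $t_0$ to $t_1$ proves the decay estimate. Taking $s=K\zeta$ and $t_1\to\infty$ gives the last assertion. ∎

### B.3 Proof of Proposition 6

Here $a=4$ and $\tau=1/9$. Constants may depend on $L$ but not on $\gamma$. Let

$$P_*=\begin{pmatrix}1/2&L\\1/4&0\end{pmatrix},\qquad\Omega=\frac L2\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad f=(P_*^\top-P_*^\top P_*)e_1=\begin{pmatrix}3/16\\L/2\end{pmatrix}.$$

Start from $X_0=e_1$ and $Y_0=0$. Let $U_t$ be the rotation with $X_t=\|X_t\|U_te_1$. Set $P_t=U_tP_*U_t^\top$ if $\|X_t\|\le1$, and call such a step *active*. Otherwise set $P_t=0$.

Put $\Theta_t=U_t^\top Y_t/\|X_t\|$, so that $\ell(W_t)=\|\Theta_t\|_F$. An inactive step multiplies $W$ by $1-\gamma\eta$ and leaves $\Theta$ unchanged. At an active step with $\|\Theta\|_F\le1$, (1) and (2) give

$$U^\top X^+/\|X\|=e_1+\tfrac12\gamma Le_2+O(\gamma\xi),$$

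$$U^\top Y^+/\|X\|=\big(I+\gamma(P_*^\top-4P_*^\top P_*-\eta I)\big)\Theta+\gamma fG+O(\gamma\xi\|\Theta\|_F).$$

If $\xi/\gamma$ is small enough, the first formula shows that $1\le\|X^+\|/\|X\|\le1+O(\gamma^2)$ and $(U^+)^\top U=I-\gamma\Omega+O(\gamma^2)$. Hence

$$\Theta^+=(I-\gamma H)\Theta+\gamma fG+O\big(\gamma^2(\xi+\|\Theta\|_F)\big),$$

where

$$H=4P_*^\top P_*-P_*^\top+\eta I+\Omega=\begin{pmatrix}15/16&3L/2-1/4\\3L/2&4L^2+3/16\end{pmatrix}.$$

For unit $u$ we have $u^\top Hu\ge4\|P_*u\|^2-\|P_*u\|+\eta\ge1/8$. So $\|I-\gamma H\|\le1-\gamma/16$ for small $\gamma$.

By induction, $\|\Theta_t\|_F=O(\xi)$ and $1/2\le\|X_t\|\le2$ for all $t$. There are infinitely many active steps, since inactive steps shrink $X$ geometrically. Therefore

$$\limsup_t\|\Theta_t-H^{-1}fG\|_F=O(\gamma\xi).$$

Direct calculation gives

$$H^{-1}f=\frac1{3L^2/2+3L/8+45/256}\begin{pmatrix}L/8+9/256\\3L/16\end{pmatrix},\qquad\|H^{-1}f\|\le\frac1{6L}=\frac{3\tau}{2L}.$$

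Since $\tau\|G\|=(1+O(\zeta))\ell_*$, the claim follows for small $\gamma$ and $\zeta$. ∎

## C Analysis of Predictor Regularization

We prove Theorem 8, writing $A,C$ for $A_s,C_s$.

**Part (a).** Let

$$F(W)=\tfrac14\|WAW^\top\|_F^2-\tfrac12\operatorname{tr}\big(W(C-\epsilon A)W^\top\big).$$

Up to scaling, this is the spectral contrastive loss of HaoChen et al. (2021) plus a penalty on the outputs. Its gradient is $PWA-WC$, so (3) reads $\dot W=-P\nabla F$.

Since $P\succeq\epsilon I$, the function $F$ decreases along the flow. It is coercive, so $W$ and $P$ stay bounded. Hence $\dot F\le-\epsilon\|\nabla F\|_F^2\le-c'\|\nabla F\|_F\|\dot W\|_F$ for some $c'>0$. By Lemma 10, $W(t)$ converges. Its limit is an equilibrium, so $\nabla F(W_\infty)=0$.

Put $N=A^{1/2}W^\top WA^{1/2}$ and $H=A^{-1/2}CA^{-1/2}-\epsilon I$. Stationarity gives $N_\infty(H-N_\infty)=0$. The flow can be written as $\dot W=WM(t)$, where

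$$M(t)=A^{1/2}(N+\epsilon I)(H-N)A^{1/2}\ \longrightarrow\ M_\infty=\epsilon A^{1/2}(H-N_\infty)A^{1/2}.$$

Because $W(0)$ is invertible, the rows of $W(t)$ span all solutions of the linear equation $\dot u=uM(t)$. So every solution is bounded.

Suppose the symmetric matrix $M_\infty$ has a positive eigenvalue, and let $\beta$ be the least one. Write $u=u_++u_-$, with $u_+$ in the positive eigenspace and $u_-$ orthogonal to it. Let $J=\|u_+\|^2-\|u_-\|^2$. At late times $\|M(t)-M_\infty\|\le\beta/4$, and then, whenever $J\ge0$,

$$\dot J\ge2\beta\|u_+\|^2-\tfrac\beta2\|u\|^2\ge\beta\|u_+\|^2\ge\beta J .$$

A solution with $J>0$ at a late time is therefore unbounded, a contradiction. So $N_\infty-H\succeq0$.

Now $H=N_\infty-(N_\infty-H)$ is a difference of positive semidefinite matrices whose product is zero. Hence $N_\infty=H_+$.

**Part (b).** The vectors $x_\pm=(x_1\pm x_2)/2$ are independent Gaussians, with covariances $I+\frac{\sigma^2}2\Pi_B$ and $\frac{\sigma^2}2\Pi_B$. Let $\Sigma^\pm$ be their sample second-moment matrices. Then

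$$A=\Sigma^++\Sigma^-,\qquad C=\Sigma^+-\Sigma^- .$$

When $n\ge\max\{r,d-r\}$, almost surely $\ker\Sigma^-=S$ and $\Sigma^+_{SS}\succ0$. So $A\succ0$. All eigenvalues of $A^{-1}C$ are at most $1$, and the eigenspace for $1$ is exactly $S$.

By part (a), the row space of $W_\infty$ is spanned by the eigenvectors of $A^{-1}C$ with eigenvalue greater than $\epsilon$. It equals $S$ exactly when $\hat\rho\le\epsilon$.

**Part (c).** For $\rho<1$, the Schur complement of the $SS$-block of $C-\rho A$ is

$$(1-\rho)\Sigma^+_{B|S}-(1+\rho)\Sigma^-_{BB},$$

where $\Sigma^+_{B|S}$ is the corresponding Schur complement of $\Sigma^+$. Conditioning on the invariant coordinates shows that

$$n\Sigma^+_{B|S}=\tfrac{a+1}2\,\mathcal W_1,\qquad n\Sigma^-_{BB}=\tfrac{a-1}2\,\mathcal W_2 .$$

Here $\mathcal W_1,\mathcal W_2$ are independent standard Wishart matrices of dimension $d-r$, with $n-r$ and $n$ degrees of freedom. Put $u=\sqrt{2y-y^2}$, so that $(1-y)^2=1-u^2$. By Lemma 11, in probability,

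$$\frac{1+\hat\rho}{1-\hat\rho}=\frac{a+1}{a-1}\,\lambda_{\max}(\mathcal W_2^{-1}\mathcal W_1)\ \longrightarrow\ \frac{a+1}{a-1}\cdot\frac{1+u}{1-u}.$$

Thus $\hat\rho\to(1+au)/(a+u)$. This limit increases strictly with $y$. It equals $\epsilon$ when $u=(a\epsilon-1)/(a-\epsilon)$, that is, when $y=y_*$. Now apply part (b).

**Part (d).** Condition on the vectors $x_-^{(i)}$, which almost surely span an $n$-dimensional subspace $D$. By rotational invariance, $S$ is then uniform among the $r$-dimensional subspaces of $D^\perp$. Since $d-n>r$, this law has no atoms.

Given $S$ and the $x_-^{(i)}$, the vectors $x_+^{(i)}$ have a positive Lebesgue density. Conditioning on them as well only reweights the law of $S$ by a density. The posterior therefore has no atoms, and any estimate equals $S$ with probability zero. ∎

## D Technical Tools

### D.1 Singular Values of Gaussian Matrices

**Lemma 9** (Vershynin, 2010, Corollary 5.35). *Let $\Gamma$ be an $m\times k$ standard Gaussian matrix and let $t\ge0$. With probability at least $1-2e^{-t^2/2}$, every unit vector $u$ satisfies $\big|\|\Gamma u\|-\sqrt m\big|\le\sqrt k+t$.*

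**Proof of Lemma 1.** We apply Lemma 9 three times with $t=4$.

The triple $(x,x_1,x_2)$ is the image of a standard Gaussian vector in $\mathbb R^{3d}$ under a linear map of norm $O(1)$. The sample second-moment matrix of that vector is $I+O(\xi+\xi^2)$, and $\xi\le2$. This gives the first three bounds.

In the same way, $\|A_{SS}-I\|=O(\sqrt{r/n})=O(\sqrt{r/d})$.

Given the invariant coordinates, $G^\top$ has the law of $\sqrt{a/n}\,\Gamma A_{SS}^{1/2}$, where $\Gamma$ is a $(d-r)\times r$ standard Gaussian matrix. Lemma 9 gives $\|\Gamma u\|=\sqrt d+O(\sqrt r)$ for all unit $u$, which proves the last claim. The total failure probability is at most $6e^{-8}<0.01$. ∎

### D.2 Convergence of Descent Curves

**Lemma 10** (Łojasiewicz; see Absil et al., 2005, Theorem 2.2). *Let $F$ be real analytic on a Euclidean space, and let $x(t)$, $t\ge0$, be a bounded $C^1$ curve. Suppose that $\frac d{dt}F(x)\le-c'\|\nabla F(x)\|\|\dot x\|$ for some $c'>0$, and that $\frac d{dt}F(x)=0$ implies $\dot x=0$. Then $x(t)$ converges.*

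### D.3 The Largest Eigenvalue of an F-matrix

**Lemma 11** (Wachter, 1980; Bai & Silverstein, 1998; Han et al., 2016). *Let $\mathcal W_1,\mathcal W_2$ be independent real standard Wishart matrices of dimension $k$, with $n_1$ and $n_2$ degrees of freedom. Suppose $k\to\infty$, and $k/n_1$ and $k/n_2$ both tend to $y\in(0,1)$. Then, in probability,*

$$\lambda_{\max}(\mathcal W_2^{-1}\mathcal W_1)\to\Big(\frac{1+\sqrt{2y-y^2}}{1-y}\Big)^2 .$$
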